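\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\iO}{\mathrm{iO}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cC}{\mathcal{C}}
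\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Are corrupted examples harder to learn from than corrupted labels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare what polynomial-time learners can achieve, under the uniform distribution, against two classical adversaries:
\begin{itemize}
\item \emph{label noise} (agnostic learning), where the adversary may alter only labels; and
\item \emph{contamination} (malicious or nasty noise), where it may also alter the points.
\end{itemize}
Recent work has carried the main efficient algorithms for the first model over to the second. We show that no general transfer is possible, assuming indistinguishability obfuscation and one-way functions.
\begin{enumerate}
\item There is a class that is efficiently learnable to error $1.02\cdot\opt+\eps$ under arbitrary label noise, but on which every efficient learner has constant error under contamination of rate $n^{-100}$. The hard instances have no wrong labels. They only change the probability of each point by a factor of $1\pm n^{-100}$.
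\item For classes with a public parameter we prove a \emph{dichotomy} that covers the standard oblivious noise models. Either one model reduces to another by randomly flipping labels and mixing in random examples, or some class is exactly learnable in the latter and not even weakly learnable in the former.
\end{enumerate}
Both results rest on an obfuscated program that reveals the target when shown data with the right kind of noise, and is useless to a learner holding any polynomial amount of data with the wrong kind.
\end{abstract}

\section{Introduction}

Two models of adversarial corruption have shaped the theory of noise-tolerant classification. In \emph{agnostic learning} \cite{Hau92,KSS94}, the points come from the underlying distribution and the labels are arbitrary. The learner competes with $\opt$, the error of the best concept in a class. In learning with \emph{contamination}, which includes malicious noise \cite{Val85,KL93} and nasty noise \cite{BEK02}, an adversary replaces an $\eta$ fraction of the examples outright, and the learner aims for error $O(\eta)$.

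Most efficient algorithms in both models assume a fixed distribution, such as the uniform or the Gaussian distribution. For many years the agnostic theory was well ahead. Polynomial regression handles every class with low-degree approximators \cite{KKMS08}, whereas results for contamination were mostly limited to geometric classes \cite{KLS09,ABL17,DKS18}. This has recently changed. Klivans, Stavropoulos and Vasilyan \cite{KSV25} learned constant-depth circuits from contaminated data. Klivans, Stavropoulos, Tian and Vasilyan \cite{KSTV25} then did so for every class with low-degree $L_2$ approximators, and concluded that all known efficient near-optimal agnostic guarantees extend to contamination.

\textbf{This paper: Label noise versus contamination.} These results work by filtering the sample until the low-degree polynomials used by the agnostic learner are well behaved on it. It is natural to ask whether they are instances of a general principle.

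\begin{quote}
\textbf{Question:} If a class is efficiently learnable under the uniform distribution with adversarial label noise, must it be efficiently learnable with contamination, at least at some smaller rate?
\end{quote}

To our knowledge, neither a general reduction nor a counterexample was known. There is reason to expect a reduction. A learner that knows the distribution can look for regions that are over- or under-represented and reweight them, until the points look uniform to every test it can think of. All remaining damage then looks like label noise. Moreover, the usual source of brittle learners is Gaussian elimination, and it already breaks under label noise.

We answer the question negatively. We then determine exactly when tolerance of one kind of noise implies tolerance of another.

\begin{remark}[On the setting]
The question is only interesting for efficient learners and a fixed distribution. Given unbounded time, minimizing empirical error achieves $O(\eta)$ in both models. A distribution-free agnostic learner can treat the contaminated distribution as just another input with $\opt\le\eta$ (see \cite{KSS94}, and \cite{BV25} for adaptive adversaries).
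\end{remark}

\subsection{Overview of results}

Our hardness results assume indistinguishability obfuscation (iO) and one-way functions, both with only polynomial security. Obfuscation of this kind can be built from well-studied assumptions \cite{JLS21}.

\textbf{The separation.} We need only a very mild form of contamination. Call a distribution $\cD$ on a finite set $X$ \emph{$\eta$-skewed} if $1-\eta\le |X|\cdot\cD(x)\le1+\eta$ for every $x$. Such a $\cD$ is a mixture in which the uniform distribution has weight $1-\eta$. So an $\eta$-rate malicious adversary, and hence a nasty one, can produce it by inserting correctly labeled examples.

\begin{theorem}[Contamination is harder than label noise, informal version of Theorem~\ref{thm:sep}]\label{thm:sep-inf}
Suppose iO and one-way functions exist. For any $\tau\in(0,1)$ and any $\eta\ge1/\poly(n)$, there is a class $\cC$ over $\zo^{2n}$ such that, under the uniform distribution:
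\begin{itemize}
\item[(a)] With arbitrary label noise, $\cC$ is learnable in time $\poly(n,1/\eps)$ to error $\frac{1+o(1)}{1-\tau}\cdot\opt+\eps$. The error is $\opt+\eps$ whenever $\opt\le(1-o(1))\min(\tau,1-\tau)/2$.
\item[(b)] No $\poly(n)$-time algorithm learns $\cC$ to error $\tau/2-1/\poly(n)$ from correctly labeled examples drawn from an unknown $\eta$-skewed distribution.
\end{itemize}
\end{theorem}

The choice $\tau=0.01$ gives the statement in the abstract. With $\tau=1/2$, the class is learnable to optimal error with up to $24\%$ label noise. With $\tau=0.99$, it is learnable to error $O(\opt)+\eps$, while contamination rules out even $51\%$ accuracy. The formal version also allows $\tau=1/n$ and $\eta=n^{-200}$. The approximation ratio is then $1+o(1)$, while error $\eta^{0.01}$ is out of reach under contamination.

The noise rate is optimal up to the choice of polynomial, since at a negligible rate a polynomial-size sample is almost surely uncorrupted.

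\textbf{A dichotomy for noise models.} A learner can always degrade its data: it can flip each label with some fixed probability, and replace each example by a uniformly random one with some other fixed probability. Following Blackwell \cite{Bla53}, we call this a \emph{garbling}. Our second result says that garbling is the only general way to reduce one noise model to another. It concerns \emph{parameterized} classes $\{\cC_\pi\}$, where the learner is told $\pi$, just as it is told the modulus in the classes of \cite{KV94}.

\begin{theorem}[Garblings are the only reductions, informal version of Theorem~\ref{thm:dich}]\label{thm:dich-inf}
Suppose iO and one-way functions exist. Let $\cN$ and $\cN'$ be noise models for the uniform distribution, given by convex constraints and subject to a mild regularity condition.
\begin{itemize}
\item[(a)] If every $\cN'$-corruption can be garbled into an $\cN$-corruption, then every efficient learner for $\cN$ gives an efficient list learner for $\cN'$ with the same error.
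\item[(b)] Otherwise, some parameterized class is efficiently and exactly learnable under $\cN$, and is not efficiently weakly learnable under $\cN'$, even with a list.
\end{itemize}
\end{theorem}

For example, some parameterized class is exactly learnable with $49\%$ adversarial label noise, but not weakly learnable with $1\%$ skew. Another is exactly learnable when $49\%$ of the data is inserted by an oblivious adversary, but not weakly learnable when $1\%$ is deleted.

\textbf{The main tool.} Both theorems use the following object. Each point of a large domain carries a hidden pseudorandom \emph{type} and \emph{label}. A \emph{lock} takes a batch of examples, scores each one according to its type and whether its label is correct, and releases all the labels if the average score is high.

\begin{theorem}[Locks, informal version of Theorem~\ref{thm:lock}]\label{thm:lock-inf}
Suppose iO and one-way functions exist. If no garbling of a noise process has positive expected score, then there is a lock of fixed polynomial size that does not help an efficient learner predict labels from any polynomial number of examples produced by that process.
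\end{theorem}

\subsection{Related work}

Besides the works above, Blanc \cite{Bla26} and Klivans, Stavropoulos, Tikhonov and Vasilyan \cite{KSTV26} study the optimal error under contamination and when it can be attained efficiently.

The closest separation is due to Blanc, Huang, Malkin and Servedio \cite{BHMS25}. Assuming one-way functions, they show that under the uniform distribution the efficiently tolerable rates of malicious and nasty noise can differ by any constant factor. Their hard adversary only flips labels, so their class does not separate contamination from label noise. We use their layout of the domain, in which a ``key side'' carries a list-decodable codeword and a ``value side'' carries a pseudorandom function. Planting cryptographic information in a concept through an error-correcting code goes back at least to \cite{DGR99}. Obfuscation was used to separate learning models in \cite{BCD24}.

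Our locks build on computational wiretap coding. Ishai, Korb, Lou and Sahai \cite{IKLS22} applied ideal obfuscation to a statistical test, and showed that secrecy is possible exactly when the receiver's channel is not a degradation of the eavesdropper's. Theorem~\ref{thm:dich-inf} is a learning-theoretic counterpart of their theorem. Ishai, Jain, Lou, Sahai and Zhandry \cite{IJLSZ23} obtained the binary-input case from iO by placing a list decoder inside the obfuscated program, and we use this idea. In both works, the hidden string is shorter than the program and the program reads a guess for all of it. A learner, in contrast, can see far more data than the program can hold and can choose which positions to submit. Handling this is our main technical contribution.

\subsection{Future work}

Theorem~\ref{thm:sep-inf} brings the approximation ratio arbitrarily close to $1$, but it does not give error $\opt+\eps$ for all values of $\opt$ and $\eps$ at once. For that strongest guarantee we prove a separation only relative to an oracle (Appendix~\ref{app:oracle}). This rules out relativizing reductions, and it would be good to remove the oracle. It is also open whether a weaker assumption suffices, and whether any natural class exhibits the gap.

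\section{Technical Overview}

\subsection{Proof sketch for Theorem~\ref{thm:sep-inf}}

Give each value-side point $z$ a hidden type $t(z)\in\bits$ and label $f(z)\in\bits$. For $\theta=\eta/4$, let an example $(z,y)$ have score proportional to
\[
\theta\, y f(z)-t(z).
\]
Under label noise the points are uniform, so the second term averages out. Any noticeable correlation between $y$ and $f$ then opens the lock. The contaminating adversary instead draws $z$ with probability proportional to $1+\theta t(z)$. Now the two terms cancel, even though every label is correct. The learner could repair its sample by reweighting if it knew the types, but the types are behind the lock.

The lock itself is written, in encoded form, in the labels of the key side. Both learners can recover it, but only the learner facing label noise can open it.

\subsection{Proof sketch for Theorem~\ref{thm:dich-inf}}

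Take an $\cN'$-corruption of a constant-size domain that cannot be garbled into $\cN$. Its garblings form a triangle, and the $\cN$-corruptions form a convex set disjoint from that triangle. We use the points of the small domain as types and a separating hyperplane as the score.

\subsection{Proof sketch for Theorem~\ref{thm:lock-inf}}

We show that the lock is indistinguishable from a program that always rejects. The basic principle is that, under iO, a program may be changed on any input from which a random secret $w$ can be efficiently decoded.

To apply it, we would like to hash the domain into $m$ buckets and re-express the hidden type and label of each point using one symbol of a codeword $\Enc(w)$, namely the symbol of its bucket. A high-scoring batch would then correlate with $\Enc(w)$, and list decoding would recover $w$. The difficulty is that decoding must succeed on \emph{every} accepted batch. Since the domain is much larger than the program, some accepted batches lie in a single bucket, and these reveal only one symbol.

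We therefore begin by removing such batches. The hash is built one bit at a time, from independent secrets. Each bit has the property that \emph{every} large set on which it is biased reveals the corresponding secret. By the same principle, we can add a check that rejects batches which the bit splits unevenly. After $\log m$ rounds, all surviving batches are spread over the buckets and the decoding argument goes through.

\section{Definitions and preliminaries}

Logarithms are base two, $(x)_+=\max(x,0)$, and $\negl$ denotes a function of the form $n^{-\omega(1)}$. The parameter $n$ is always sufficiently large.

\subsection{Learning}

Learners output circuits. The learners that we construct are uniform, and our hardness results (outside the appendix) hold even for non-uniform learners.

In learning $\cC$ with \emph{label noise}, the examples are i.i.d.\ from a distribution $P$ on $X\times\bits$ whose marginal on $X$ is uniform. The error of $h$ is $\Pr_P[h(x)\ne y]$, and $\opt$ is the least error of a concept in $\cC$. In all other settings there is a target $c\in\cC$, and the error of $h$ is $\Pr[h(x)\neq c(x)]$ for uniform $x$.

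\subsection{Cryptography}

We write $\approx$ for indistinguishability by $\poly(n)$-size circuits. An \emph{indistinguishability obfuscator} is a randomized polynomial-time algorithm that always maps a circuit to a circuit computing the same function. We write $\iO_S(C)$ for its output when $C$ is first padded to size $S=\poly(n)$. The security requirement is that $\iO_S(C)\approx\iO_S(C')$ whenever $C$ and $C'$ have size at most $S$ and compute the same function.

\begin{assumption}\label{asm}
Indistinguishability obfuscators and one-way functions exist, both secure against polynomial-size circuits.
\end{assumption}

One-way functions give pseudorandom generators \cite{HILL99} and \emph{puncturable} pseudorandom functions (PRFs) $F_k$ of any polynomial output length \cite{GGM86,SW14}. Puncturable means that for every input $z$ one can derive a key which evaluates $F_k$ everywhere except at $z$, and given which $F_k(z)$ remains pseudorandom.

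\subsection{Codes and polynomials}

A code $\Enc:\zo^n\to\bits^m$ is \emph{linear} if $\Enc(w\oplus w')$ is the coordinatewise product of $\Enc(w)$ and $\Enc(w')$.

\begin{fact}[List decoding]\label{fact:code}
There is a constant $c_0\ge1$ such that for all $\epsilon\in(0,1]$ and every power of four $m\ge(n/\epsilon)^{c_0}$, there is an efficiently computable linear code $\Enc:\zo^n\to\bits^m$ with the following property. Given a nonzero $\xi\in\mathbb{Q}^m$, one can list in polynomial time all $w$ with $|\ip{\xi}{\Enc(w)}|\ge\epsilon\sqrt m\,\|\xi\|_2$.
\end{fact}

\begin{proof}
For $\xi\in\bits^m$, this is list decoding of the Reed--Solomon code concatenated with the Hadamard code \cite{STV01,GS00}. In general, rescale so that $\|\xi\|_2^2=m$, and obtain $\xi'$ by zeroing the entries of magnitude above $2/\epsilon$. These entries have $\ell_1$ mass at most $\epsilon m/2$, so $|\ip{\xi'}{\Enc(w)}|\ge\epsilon m/2$. For $\vartheta$ uniform in $[-2/\epsilon,2/\epsilon]$ we have $\E[\sign(\xi'_j-\vartheta)]=\epsilon\xi'_j/2$. So one of the at most $m+1$ vectors $\sign(\xi'-\vartheta)$ has absolute inner product at least $\epsilon^2m/4$ with $\Enc(w)$. We decode all of them.
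\end{proof}

In the next two facts, expectations and norms are over the uniform distribution on $\bits^m$.

\begin{fact}[{\cite{DGJSV10}}]\label{fact:sandwich}
For every $\kappa>0$ there is a $d$ such that for every $m$ and every halfspace $g:\bits^m\to\zo$, some polynomial $p$ of degree at most $d$ satisfies $p\ge g$ everywhere and $\E[p-g]\le\kappa$.
\end{fact}

\begin{fact}[{\cite[Theorems 9.21 and 9.22]{OD14}}]\label{fact:hyper}
If $p$ has degree at most $d$, then $\|p\|_q\le(q-1)^{d/2}\|p\|_2$ for all $q\ge2$, and $\|p\|_2\le e^d\|p\|_1$.
\end{fact}

\section{Label noise versus contamination: Proof of Theorem~\ref{thm:sep-inf}}

\begin{theorem}[Formal version of Theorem~\ref{thm:sep-inf}]\label{thm:sep}
Suppose Assumption~\ref{asm} holds. Let $\eta,\gamma,\tau\in(0,1)$ be multiples of $2^{-n}$ that are computable in time $\poly(n)$, with $\eta,\gamma,\tau,1-\tau\ge1/\poly(n)$. There is a class $\cC$ of $\poly(n)$-size circuits over $\zo^{2n}$ with the following properties.
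\begin{enumerate}
\item A $\poly(n,1/\eps)$-time algorithm learns $\cC$ with label noise, with probability $1-2^{-\Omega(n)}$, to error
\[
\frac{\opt}{(1-\tau)(1-\gamma)}+\eps .
\]
Its error is at most $\opt+\eps$ if $\opt\le(1-\gamma)\min(\tau,1-\tau)/2$.
\item For every $\poly(n)$-time algorithm $A$, every constant $b>0$ and all large $n$, there are $c\in\cC$ and an $\eta$-skewed $\cD$ such that, given examples $(x,c(x))$ with $x\sim\cD$, $A$ achieves error at most $\tau/2-n^{-b}$ with probability at most $n^{-b}$.
\end{enumerate}
\end{theorem}

\subsection{The main ingredient: locks}

Fix a constant power of two $Q$. A \emph{profile} is a distribution $\mu$ on $[Q]\times\bits$. We think of it as the joint law of an example's type and of a sign that records whether its label is correct. Let $\mu^-(t,e)=\mu(t,-e)$. A \emph{score for $\mu$} is a function $H:[Q]\times\bits\to[-1,1]$ whose expectation is at most $0$ under each of $\mu$, $\mu^-$ and the uniform distribution.

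A \emph{table} is a circuit $T$ computing a map $z\mapsto(t(z),f(z))$ from $\zo^\lambda$ to $[Q]\times\bits$. It is \emph{balanced} if each type occurs on a $1/Q\pm2^{-\lambda/3}$ fraction of the points. We write $P_{T,\mu}$ for the distribution over examples given by
\[
P_{T,\mu}(z,y)\ \propto\ \mu\big(t(z),\,yf(z)\big).
\]

\begin{definition}[Lock]\label{def:lock}
An \emph{$(H,\delta,N)$-lock for $T$} is a circuit $\Lambda$ whose input is a batch $(z_1,y_1),\dots,(z_N,y_N)$. It outputs the description of $T$ if the $z_i$ are distinct and
\[
\frac1N\sum_{i=1}^N H\big(t(z_i),\,y_if(z_i)\big)\ge\delta,
\]
and it outputs $\bot$ otherwise. The description of $\Lambda$ includes $n$ and $\lambda$.
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:lock-inf}]\label{thm:lock}
Suppose Assumption~\ref{asm} holds. Let $\mu$ be a profile, let $H$ be a score for $\mu$, and let $1/\poly(n)\le\delta\le1$. All three may depend on $n$, with $H$ and $\delta$ given by $\poly(n)$-bit rationals. There are polynomials $N\ge n/\delta^2$ and $S$, and for each $\lambda\le n$ a distribution $\Gen_{n,\lambda}$ over pairs of circuits $(T,\Lambda)$ of size at most $S$, where $T$ is a table on $\zo^\lambda$ and $\Lambda$ is an $(H,\delta,N)$-lock for $T$, with the following property.

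For every $\poly(n)$-time algorithm $A$, every constant $b>0$ and every sufficiently large constant $C$, if $\lambda=\lceil C\log n\rceil$ and $(T,\Lambda)\sim\Gen_{n,\lambda}$, then for all large $n$:
\begin{itemize}
\item[(i)] $T$ is balanced except with negligible probability.
\item[(ii)] Given $\Lambda$ and examples from $P_{T,\mu}$, $A$ outputs an $h$ with $\E_z[h(z)f(z)]\ge n^{-b}$ with probability at most $n^{-b}$. Here $z$ is uniform, and we count an unbalanced $T$ as a failure of $A$.
\end{itemize}
\end{theorem}

We prove this in Section~\ref{sec:lock}. The order of quantifiers matters: $\lambda$ depends on $A$, but $N$ and $S$ do not.

Call $(T,\Lambda)$ \emph{valid} if both circuits have size at most $S$, $T$ is a balanced table on $\zo^\lambda$ for some $\lambda$ with $5\log N\le\lambda\le n$, and $\Lambda$ is an $(H,\delta,N)$-lock for $T$. For large $C$, a pair drawn from $\Gen_{n,\lambda}$ is valid except with negligible probability. By Hoeffding's inequality and $N\ge n/\delta^2$,
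\begin{equation}\label{eq:open}
\text{$N$ i.i.d.\ scores of mean at least $2\delta$ average at least $\delta$, except with probability $e^{-n/2}$.}
\end{equation}

\subsection{The concept class $\cC$}

Let $\theta=\eta/4$. We use $Q=2$ types, named $\pm1$, and set
\[
\mu(t,+1)=\frac{1+\theta t}{2},\qquad \mu(t,-1)=0,\qquad H(t,e)=\frac{\theta e-t}{2},\qquad \delta=\frac{\theta\gamma}{8}.
\]
The expectations of $H$ under $\mu$, $\mu^-$ and the uniform distribution are $0$, $-\theta$ and $0$. So $H$ is a score for $\mu$ and Theorem~\ref{thm:lock} applies. Pad all descriptions of locks to a common polynomial length. Let $\Enc$ be the code of Fact~\ref{fact:code} for messages of that length and $\epsilon=\gamma/2$. Its block length is $m=\poly(n)$.

Write $x=(x',x'')$ with $x',x''\in\zo^n$. The \emph{value side} consists of the $x$ for which $x'<\tau2^n$ as an integer, and the \emph{key side} is the rest. Let $j(x)\in[m]$ be given by the first $\log m$ bits of $x''$, and let $z(x)$ be its first $\lambda$ bits. The class $\cC$ contains, for each valid pair, the concept
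\[
c_{T,\Lambda}(x)=\begin{cases}\Enc(\Lambda)_{j(x)}&\text{on the key side,}\\ f(z(x))&\text{on the value side.}\end{cases}
\]

\subsection{Proof of part (1) of Theorem~\ref{thm:sep}: learning with label noise}

The learner proceeds as follows, skipping any string that does not parse as a circuit of the right form.
\begin{enumerate}
\item \textbf{Decode the lock.} For each $j\in[m]$, compute an estimate $\xi_j\in[-1,1]$ of $\E[y\mid\text{key side},\,j(x)=j]$ to within $\gamma/2$. List decode $\xi$.
\item \textbf{Open the lock.} Run each listed $\Lambda'$ on $n$ fresh batches of $N$ value-side examples $(z(x),y)$.
\item \textbf{Collect candidates.} These are $c_{T',\Lambda'}$ for each listed $\Lambda'$ and each $T'$ that it returned; the two functions for each $\Lambda'$ that follow $\Enc(\Lambda')$ on the key side and are constant on the value side; and the two constant functions.
\item \textbf{Select a hypothesis.} Output the candidate with the least error on $O(n/\eps^2)$ fresh examples.
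\end{enumerate}
The running time is $\poly(n,1/\eps)$. By Hoeffding's inequality, with probability $1-2^{-\Omega(n)}$ all estimates in Step~1 are accurate and the output is within $\eps$ of the best candidate.

Let $c_{T,\Lambda}$ be an optimal concept. Let $\rho_\key$ and $\rho_\val$ be the conditional expectations of $y\,c_{T,\Lambda}(x)$ on the two sides, so that
\[
\opt=(1-\tau)\frac{1-\rho_\key}{2}+\tau\,\frac{1-\rho_\val}{2}.
\]
If $\rho_\key\ge\gamma$, then $\ip{\xi}{\Enc(\Lambda)}\ge\gamma m/2\ge(\gamma/2)\sqrt m\,\|\xi\|_2$, so $\Lambda$ is listed.

\textbf{Case 1: $\rho_\key\geq\gamma$ and $\rho_\val\ge\gamma$.} On the value side $z(x)$ is uniform. Since $T$ is balanced and $2^{-\lambda/3}\le1/N\le\delta$, the expected score is at least $(\theta\gamma-2\delta)/2\ge2\delta$. A batch repeats a point with probability at most $N^22^{-\lambda}\le1/N$. By \eqref{eq:open}, some batch opens $\Lambda$ except with probability $2^{-n}$. Then $c_{T,\Lambda}$ is a candidate, and it has error $\opt$. This case always applies when $\opt\le(1-\gamma)\min(\tau,1-\tau)/2$.

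\textbf{Case 2: $\rho_\key\ge\gamma>\rho_\val$.} Some candidate has error at most $(1-\tau)\frac{1-\rho_\key}2+\frac\tau2\le\frac{\opt}{1-\gamma}$.

\textbf{Case 3: $\rho_\key<\gamma$.} Some constant function has error at most $\frac12\le\frac{\opt}{(1-\tau)(1-\gamma)}$. \qed

\subsection{Proof of part (2) of Theorem~\ref{thm:sep}: hardness under skew}

Given a valid pair, let $\cD$ agree with the uniform distribution on the key side. On the value side, let it spread mass $\tau$ in proportion to $1+\theta t(z(x))$. Its density relative to uniform lies between $\frac{1-\theta}{1+\theta}$ and $\frac{1+\theta}{1-\theta}$, so $\cD$ is $\eta$-skewed.

We turn $A$ into an algorithm $A'$ that receives $\Lambda$ and examples from $P_{T,\mu}$. To produce an example for $A$, with probability $1-\tau$ it draws a uniform key-side point and labels it using $\Enc(\Lambda)$. Otherwise it draws $(z,y)\sim P_{T,\mu}$ and extends $z$ uniformly at random to a value-side point. This is exactly the law of $(x,c_{T,\Lambda}(x))$ for $x\sim\cD$. When $A$ returns $h$, $A'$ fixes the coordinates other than $z$ to uniformly random value-side values and outputs the resulting function of $z$.

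If $h$ has error at most $\tau/2-n^{-b}$, then its correlation with the target on the value side is at least $2n^{-b}$. The output of $A'$ then has correlation at least $n^{-b}$ with $f$, with probability at least $n^{-b}$. Apply Theorem~\ref{thm:lock} to $A'$ with exponent $3b$. It follows that $A$ succeeds with probability at most $n^{-2b}+\negl$ on average over the valid pairs drawn from $\Gen_{n,\lambda}$. Hence it succeeds with probability at most $n^{-b}$ on some valid pair. \qed

\section{A dichotomy for noise models: Proof of Theorem~\ref{thm:dich-inf}}

\subsection{Noise models and garblings}

Let $c:\zo^\lambda\to\bits$ and let $P$ be a distribution over labeled examples. The densities of correct and incorrect examples are
\[
p(x)=2^\lambda P(x,c(x))\qquad\text{and}\qquad q(x)=2^\lambda P(x,-c(x)).
\]

\begin{definition}[Noise model]
A \emph{noise model} $\cN$ is a family of continuous convex functions $\Phi:\mathbb{R}_{\ge0}^2\to\mathbb{R}$, fixed independently of the domain. We call $P$ an \emph{$\cN$-corruption} of $c$ if $\E_x[\Phi(p(x),q(x))]\le0$ for all $\Phi\in\cN$, where $x$ is uniform. The model is \emph{regular} if it is either
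\begin{itemize}
\item \emph{bounded}, meaning that some constant bounds $p+q$ pointwise in all its corruptions; or
\item \emph{monotone}, meaning that every $\Phi\in\cN$ is bounded and nonincreasing in both arguments, and some $\Phi\in\cN$ has $\Phi(0,0)>0$.
\end{itemize}
\end{definition}

The usual oblivious models, at any constant rate $\eta<1$, are regular:
\begin{center}
\begin{tabular}{lll}
Model & Functions $\Phi$ & Kind\\ \hline
random classification noise & $|p-1+\eta|+|q-\eta|$ & bounded\\
Massart noise & $|p+q-1|+(q-\eta)_+$ & bounded\\
label noise & $|p+q-1|$ and $q-\eta$ & bounded\\
skew & $q+(|p-1|-\eta)_+$ & bounded\\
deletion & $q+(p-\frac1{1-\eta})_+$ & bounded\\
insertion (Huber contamination) & $(1-\eta-p)_+$ & monotone\\
total variation contamination & $(1-p)_+-\eta$ & monotone
\end{tabular}
\end{center}

A \emph{garbling} keeps an example with probability $g_+$, flips its label with probability $g_-$, and otherwise replaces it with a uniform element of $\zo^\lambda\times\bits$. We say that $\cN'$ \emph{garbles into} $\cN$ if, for every $\cN'$-corruption of any function $c$, some garbling turns it into an $\cN$-corruption of $c$.

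A \emph{parameterized class} assigns to each of a set of strings $\pi$ a class $\cC_\pi$ over a cube specified by $\pi$. We index the strings by $n$, with $|\pi|=\poly(n)$, and the learner receives $\pi$ as input.

\begin{theorem}[Formal version of Theorem~\ref{thm:dich-inf}]\label{thm:dich}
Let $\cN$ and $\cN'$ be noise models, with $\cN$ regular.
\begin{enumerate}
\item Suppose $\cN'$ garbles into $\cN$. Let $A$ use $M$ examples and learn a parameterized class to error $\eps$ with probability $2/3$ under all $\cN$-corruptions. Then under every $\cN'$-corruption, $O(M^2)$ runs of $A$ on garbled examples produce a list that contains a hypothesis of error at most $\eps$ with probability at least $2/3$.
\item Suppose $\cN'$ does not garble into $\cN$, and Assumption~\ref{asm} holds. Then there is a parameterized class for which a $\poly(n)$-time algorithm outputs the target exactly, with probability $1-o(1)$, under all $\cN$-corruptions. However, for every $\poly(n)$-time $A$, every constant $b>0$ and all large $n$, there are a parameter, a target and an $\cN'$-corruption on which $A$ achieves error at most $1/2-n^{-b}$ with probability at most $n^{-b}$.
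\end{enumerate}
\end{theorem}

Part (2) also rules out polynomial-size lists, since a learner may output a random member of its list. In the class we construct, $\pi$ determines the target, and the difficulty is purely computational.

The two examples in the introduction follow at once. Skew does not garble into label noise of rate below $1/2$: a non-uniform marginal stays non-uniform unless $g_+=g_-=0$, and in that case half the labels are wrong. Deletion does not garble into insertion of rate below $1/2$: a deleted point has $p\le1/2$ after any garbling.

\subsection{Proof of part (1) of Theorem~\ref{thm:dich}}

Run $A$ twice, on fresh examples, for each garbling in which $g_+$ and $g_-$ are multiples of $1/(12M)$. One of these garblings yields a distribution within total variation distance $1/(6M)$ of an $\cN$-corruption. Each of its two runs succeeds with probability at least $2/3-1/6=1/2$. \qed

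\subsection{Proof of part (2) of Theorem~\ref{thm:dich}}

\textbf{The class.} Fix an $\cN'$-corruption $P_0$ of some function $c^*$ such that no garbling of $P_0$ is an $\cN$-corruption of $c^*$. Identify its domain with $[Q]$, and let $\mu(t,e)=P_0(t,e\,c^*(t))$. Let $\mathcal A$ be the set of profiles $\nu$ that satisfy
\[
\frac1Q\sum_{t\in[Q]}\Phi\big(Q\nu(t,+1),\,Q\nu(t,-1)\big)\le0\qquad\text{for all }\Phi\in\cN .
\]
This set is compact and convex. The profiles of the garblings of $P_0$ form the convex hull of $\mu$, $\mu^-$ and the uniform distribution, which is therefore disjoint from $\mathcal A$. Separate the two sets strictly by a hyperplane, then shift and rescale. This gives a rational score $H$ for $\mu$ and a rational constant $\delta>0$ with $\E_\nu[H]\ge3\delta$ for all $\nu\in\mathcal A$.

Apply Theorem~\ref{thm:lock}. The parameters are the locks $\Lambda$ of valid pairs, and $\cC_\Lambda$ consists of the label functions $f$ of the tables $T$ for which $(T,\Lambda)$ is valid.

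\textbf{Learning under $\cN$.} Let $P$ be an $\cN$-corruption of $f$. We first obtain examples from a distribution $\tilde P$, with densities $\tilde p$ and $\tilde q$, such that
\begin{equation}\label{eq:light}
\text{every point has mass }O(N^{-3}),\qquad\text{and}\qquad \E_z[\Phi(\tilde p(z),\tilde q(z))]\le O_\Phi(1/N)\ \text{ for each }\Phi\in\cN .
\end{equation}
If $\cN$ is bounded, we take $\tilde P=P$.

If $\cN$ is monotone, we draw $N^4$ examples and thereafter discard any example whose point was among them. Except with probability $N^3e^{-N}$, this removes every point of mass at least $N^{-3}$. It removes at most a $N^42^{-\lambda}\le1/N$ fraction of the domain. Since $\Phi$ is bounded, zeroing the densities on the removed points raises $\E[\Phi]$ by $O_\Phi(1/N)$. Now take a $\Phi$ with $\Phi(0,0)>0$. By Jensen's inequality, its value at the mean of the zeroed densities is at most $O(1/N)$. By continuity, the remaining mass is $\Omega(1)$, so rejection sampling is efficient. Renormalizing only increases the densities, so it increases no $\Phi$. This proves \eqref{eq:light}.

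Let $\nu$ be the law of $(t(z),yf(z))$ under $\tilde P$. We claim that $\E_\nu[H]\ge2\delta$ once $n$ is large enough, uniformly over all instances. If not, there is a sequence of instances with $n\to\infty$ along which $\nu$ converges to some $\nu^*$ with $\E_{\nu^*}[H]\le2\delta$. Let $m_t$ be the fraction of points of type $t$, so that $m_t\to1/Q$. Jensen's inequality within each type gives
\[
\sum_t m_t\,\Phi\big(\nu(t,+1)/m_t,\ \nu(t,-1)/m_t\big)\le O_\Phi(1/N).
\]
Taking limits shows that $\nu^*\in\mathcal A$, a contradiction.

The learner runs $\Lambda$ on $N$ examples from $\tilde P$. By \eqref{eq:light} the points are distinct with probability $1-O(1/N)$. By \eqref{eq:open}, the lock then returns $T$ with probability $1-o(1)$.

\textbf{Hardness under $\cN'$.} Given a balanced $T$, change $t$ on an $O(2^{-\lambda/3})$ fraction of the points to obtain $t'$, in which all types are exactly equally frequent. Let $P'(z,y)=2^{-\lambda}Q\,\mu(t'(z),yf(z))$. At a uniform point, the pair of densities of $P'$ has the same law as that of $P_0$. So $P'$ is an $\cN'$-corruption of $f$. It is also within total variation distance $O(2^{-\lambda/3})$ of $P_{T,\mu}$.

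Suppose $A$ uses $M$ examples. By Theorem~\ref{thm:lock} with exponent $2b$, its average success probability on $P'$ is at most $n^{-2b}+O(M2^{-\lambda/3})+\negl$. This is below $n^{-b}$ when $C$ is large enough, so some valid pair has the required property. \qed

\section{Constructing locks: Proof of Theorem~\ref{thm:lock-inf}}\label{sec:lock}

We now prove Theorem~\ref{thm:lock}. Write $Z=\zo^\lambda$, viewed as a subset of $\zo^n$ by padding. Call $\sigma(z)=(t(z),f(z))$ the \emph{state} of $z$.

The distribution $\Gen_{n,\lambda}$ chooses a key $k$ for a puncturable PRF with values in $[Q]\times\bits$ and outputs
\[
T=\iO_{S_1}(F_k|_Z)\qquad\text{and}\qquad\Lambda=\iO_{S_2}(\Pi[T]),
\]
where $\Pi[T]$ is the circuit that implements Definition~\ref{def:lock} directly. The polynomials $N$, $S_1$ and $S_2$ are fixed in Section~\ref{sec:hiding}.

From now on $\lambda=\lceil C\log n\rceil$, so $|Z|=\poly(n)$. A truly random table is balanced except with negligible probability, by Hoeffding's inequality. Balance can be checked in polynomial time, so part (i) follows from PRF security.

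For part (ii), we model the learner's data by a small independent leak at each point. Let $\alpha=\delta/(16Q)$. A \emph{leak} of the state $(t,f)$ is a random $s\in\{+1,-1,\bot\}$ with
\[
\Pr[s=y]=\alpha Q\,\mu(t,yf)\qquad\text{for }y\in\bits .
\]
Suppose the state is uniform. Then $\Pr[s\ne\bot]=\alpha$. Given $s=y$, the pair $(t,yf)$ has law $\mu$. Given $s=\bot$, the state is within total variation distance $\alpha$ of uniform. Since $H$ is a score for $\mu$, it follows that
\begin{equation}\label{eq:posterior}
\E[H(t,y'f)\mid s]\le2\alpha\le\delta/8\qquad\text{for every value of $s$ and every }y'\in\bits .
\end{equation}

\begin{lemma}[The lock hides everything]\label{lem:hiding}
Fix a set $Z^*\subseteq Z$ of two points. Let $(T,\Lambda)\sim\Gen_{n,\lambda}$, and let $s(z)$ be an independent leak of $\sigma(z)$ for each $z$. Then the \emph{view}
\[
\big(\Lambda,\ (s(z))_{z\notin Z^*},\ (\sigma(z))_{z\in Z^*}\big)
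\]
is indistinguishable from an \emph{ideal view} in which $\Lambda$ obfuscates a circuit that always outputs $\bot$, the two states are uniform, and all components are independent.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lock}(ii) assuming Lemma~\ref{lem:hiding}]
Let $A$ use $M$ examples, let $K=M\lceil4n/\alpha\rceil$, and let $\rho=\E_z[h(z)f(z)]$ for its output $h$.

Consider the following test. Draw $K+2$ uniform points, and let the last two, $z^1$ and $z^2$, form $Z^*$. Among the first $K$ points, collect the examples $(z,s(z))$ with $s(z)\ne\bot$. If some point repeats or fewer than $M$ examples are collected, output $0$. Otherwise run $A$ on $\Lambda$ and the first $M$ examples, and output $h(z^1)f(z^1)h(z^2)f(z^2)$.

On the ideal view this test has expectation $0$. So on the real view its expectation is negligible.

On the real view, unless a point repeats, the test performs rejection sampling from $P_{T,\mu}$. If $T$ is balanced, each trial succeeds with probability at least $\alpha/2$, so the probability of running short of examples is negligible. With true samples and independent $z^1,z^2$, the expected output would be $\E[\rho^2]$. Therefore
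\[
\E[\rho^2]\le(K+2)^22^{-\lambda}+\negl .
\]
Since $K$ does not depend on $C$, this is at most $n^{-3b}$ for large $C$. Markov's inequality completes the proof.
\end{proof}

\subsection{The ingredients needed in the proof of Lemma~\ref{lem:hiding}}

We state three lemmas here and prove them in Sections~\ref{sec:bit} and~\ref{sec:io}. In the first two, $S$ may be any polynomial exceeding a fixed polynomial in $n$ and the sizes of the named circuits.

The first lemma is the probabilistic obfuscation argument of Canetti, Lin, Tessaro and Vaikuntanathan \cite{CLTV15}.

\begin{lemma}[Resampling]\label{lem:resample}
Let $|Z|\le\poly(n)$. Let $R_0(z,r)$ and $R_1(z,r)$ be polynomial-size circuits whose outputs, for each $z\in Z$ and uniform $r$, are within total variation distance $O(2^{-n})$. Then, for a puncturable PRF with a random key,
\[
\iO_S\big(z\mapsto R_0(z,F_k(z))\big)\approx\iO_S\big(z\mapsto R_1(z,F_k(z))\big).
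\]
\end{lemma}

The second lemma abstracts the use of list decoding in \cite{IJLSZ23}.

\begin{lemma}[Decodable differences are invisible]\label{lem:decodable}
Let $\mathrm{aux}$ be a random string of polynomial length that determines polynomial-size circuits $\Gamma(w,X)$, $\Gamma'(X)$ and $\Dec(X)$, where $\Dec$ outputs a list. Suppose that $\Gamma(w,X)\ne\Gamma'(X)$ always implies $w\in\Dec(X)$. Then, for $w\in\zo^n$ uniform and independent of $\mathrm{aux}$,
\[
\big(\mathrm{aux},\ \iO_S(\Gamma(w,\cdot))\big)\approx\big(\mathrm{aux},\ \iO_S(\Gamma')\big).
\]
\end{lemma}

The third lemma is unconditional, and it is what lets us handle a domain that is larger than the lock.

\begin{lemma}[A bit whose bias reveals its key]\label{lem:bit}
For every constant $\kappa\in(0,1/2)$ there are $N_0=\poly(n)$, a polynomial-size circuit $\bit:\zo^n\times\zo^n\to\zo$, and a polynomial-time decoder with $\poly(n)$ bits of advice, such that the following holds. Given any $B\subseteq\zo^n$ with $|B|\ge N_0$, the decoder lists every $w$ for which $\bit(w,\cdot)$ takes the same value on more than $(\frac12+\kappa)|B|$ points of $B$.
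\end{lemma}

\subsection{Proof of Lemma~\ref{lem:hiding}}\label{sec:hiding}

\textbf{Parameters.} Let $\kappa=1/(3c_0)$, and take $N_0$ and $\bit$ from Lemma~\ref{lem:bit}. Let $\ell$ be least with $2^\ell\ge16Q/\delta$, and put $\delta'=\delta/2^{\ell+1}$. Let $m=2^L$ be the least power of four that is at least $(n/\delta')^{2c_0}$. Let $N$ be a polynomial with $N\ge mN_0$. In particular, $N\ge n/\delta^2$.

For $\epsilon=\delta'm^{-1/(2c_0)}$ we have $(n/\epsilon)^{c_0}=(n/\delta')^{c_0}\sqrt m\le m$. So Fact~\ref{fact:code} gives a code $\Enc:\zo^n\to\bits^m$ for this $\epsilon$.

The proof uses three nested obfuscations, with padding sizes $S_0$, $S_1$ and $S_2$ from innermost to outermost. We fix them in that order, each large enough for all the circuits obfuscated at its level. All these circuits have size bounded by polynomials that are valid for every $\lambda\le n$. So none of the parameters depends on $C$.

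We now change the view in four indistinguishable steps.

\textbf{Step 1: Reject batches that are not spread out.} Choose independent uniform $w_1,\dots,w_L\in\zo^n$. For a batch with distinct points, \emph{check $i$} groups the points according to $(\bit(w_1,z),\dots,\bit(w_{i-1},z))$. It fails if, in some group $B$ with $|B|\ge N_0$, the function $\bit(w_i,\cdot)$ takes one value on more than $(\frac12+\kappa)|B|$ points.

For $i=1,\dots,L$ in turn, modify the program inside $\Lambda$ so that it outputs $\bot$ when check $i$ fails. Each modification is invisible by Lemma~\ref{lem:decodable}. Here $w=w_i$, and $\mathrm{aux}$ consists of $T$, all the leaks, and $w_1,\dots,w_{i-1}$. The circuit $\Dec$ runs the decoder of Lemma~\ref{lem:bit} on each large group. Call the final program $\Pi'[T]$.

Define the \emph{bucket} of $z$ to be $j(z)=(\bit(w_1,z),\dots,\bit(w_L,z))$, viewed as an element of $[m]$. Suppose a batch passes all the checks. By induction on $i$, at most $\max(N_0,(\frac12+\kappa)^iN)$ of its points share the first $i$ bits of their bucket. We have $(\frac12+\kappa)^LN\ge N/m\ge N_0$ and $1+2\kappa\le2^{3\kappa}$. Therefore
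\begin{equation}\label{eq:spread}
\text{each bucket holds at most an $m^{3\kappa-1}$ fraction of any batch accepted by $\Pi'[T]$.}
\end{equation}

\textbf{Step 2: Generate the states from the leaks.} First, generate each leak $s(z)$ to $n$ bits of precision using the coins $F'_{k'}(z)$, where $F'$ is a second puncturable PRF with an independent key and a sufficiently long output. This is invisible by PRF security. The pair $(F_k,F'_{k'})$ is itself a puncturable PRF, which we call $F$. We now have $(\sigma(z),s(z))=R_0(z,F(z))$, where $R_0$ samples a uniform state and then its leak.

Next, let $J=\iO_{S_0}(z\mapsto R_0(z,F(z)))$, and let $T$ be the obfuscation of the circuit that outputs the first component of $J(z)$. That circuit computes $F_k|_Z$, so this change is invisible too. The whole view is now an efficient randomized function of $J$ and $w_1,\dots,w_L$.

We define a second sampler, which draws the leak first. For each value of $s$, partition $[0,1)$ into $2Q$ intervals whose lengths are the conditional probabilities of the states given $s$. For $u\in\zo^\ell$ and $r\in\zo^n$, let $\Psi(s,u,r)$ be the state whose interval contains the number with binary expansion $0.ur$. For fixed $r$ and uniform $u$, the probability of each state is within $2^{-\ell}$ of the length of its interval. So by \eqref{eq:posterior}, for all $s$, $r$ and $y$,
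\begin{equation}\label{eq:meanzero}
\E_u[H(t,yf)]\le\delta/8+2Q\cdot2^{-\ell}\le\delta/4,\qquad\text{where }(t,f)=\Psi(s,u,r).
\end{equation}

Identify $\zo^n$ with the field $\mathbb F_{2^n}$, and fix elements $\zeta_1,\dots,\zeta_\ell$ that are linearly independent over $\mathbb F_2$. Choose a fresh uniform $w\in\mathbb F_{2^n}$. Define $a(z)\in\zo^\ell$ by $a(z)=0$ for $z\in Z^*$, and by $(-1)^{a(z)_i}=\Enc(\zeta_iw)_{j(z)}$ otherwise. For nonzero $\beta\in\zo^\ell$, put $\zeta_\beta=\sum_i\beta_i\zeta_i\neq0$. By linearity,
\begin{equation}\label{eq:linear}
(-1)^{\beta\cdot a(z)}=\Enc(\zeta_\beta w)_{j(z)}\qquad\text{for }z\notin Z^*.
\end{equation}
The sampler $R_1$ draws $s$ from its marginal law, to $n$ bits of precision, and draws $u$ and $r$ uniformly. It outputs
\[
\big(\Psi(s,\,u\oplus a(z),\,r),\ s\big).
\]
For any fixed $z$ and any values of the secrets, $u\oplus a(z)$ is uniform. So the outputs of $R_0$ and $R_1$ are within total variation distance $O(2^{-n})$. By Lemma~\ref{lem:resample}, we may build $J$ from $R_1$ instead. Write $s(z),u(z),r(z)$ for the values that $R_1$ draws from the coins $F(z)$. None of them depends on $w$.

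\textbf{Step 3: Reject everything.} Let $\mathrm{aux}$ consist of the key of $F$, the strings $w_1,\dots,w_L$, and the coins used in the obfuscations $J$ and $T$. It is independent of $w$, and it determines every part of the view other than $\Lambda$. Let $\Gamma(w,X)$ be the circuit that computes $J$ and $T$ from $w$ and $\mathrm{aux}$, and then evaluates $\Pi'[T]$ on the batch $X$. Since $\Gamma(w,\cdot)$ and $\Pi'[T]$ compute the same function, we may take $\Lambda$ to be an obfuscation of $\Gamma(w,\cdot)$.

We show how to decode $w$ from any accepted batch $X=(z_i,y_i)_{i\le N}$. For $z_i\notin Z^*$, define $\varphi_i:\zo^\ell\to[-1,1]$ by
\[
\varphi_i(a)=H(t,y_if),\qquad\text{where }(t,f)=\Psi\big(s(z_i),\,u(z_i)\oplus a,\,r(z_i)\big).
\]
For $z_i\in Z^*$, let $\varphi_i=0$. Expand $\varphi_i(a)=\sum_\beta\widehat\varphi_i(\beta)(-1)^{\beta\cdot a}$, and define $\xi^\beta\in\mathbb Q^m$ by
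\[
\xi^\beta_j=\frac1N\sum_{i\,:\,j(z_i)=j}\widehat\varphi_i(\beta).
\]
Since $2^\ell=\poly(n)$, these vectors can be computed efficiently from $X$ and $\mathrm{aux}$.

Because $X$ is accepted, $\frac1N\sum_i\varphi_i(a(z_i))\ge\delta-2/N\ge3\delta/4$. By \eqref{eq:meanzero}, $\widehat\varphi_i(0)\le\delta/4$ for every $i$. Combining these with \eqref{eq:linear} gives
\[
\sum_{\beta\ne0}\ip{\xi^\beta}{\Enc(\zeta_\beta w)}\ge\delta/2 ,
\]
so some term of the sum is at least $\delta'$. We have $\|\xi^\beta\|_1\le1$, and \eqref{eq:spread} gives $\|\xi^\beta\|_\infty\le m^{3\kappa-1}$. Hence $\sqrt m\,\|\xi^\beta\|_2\le m^{3\kappa/2}=m^{1/(2c_0)}$, and that term satisfies
\[
\ip{\xi^\beta}{\Enc(\zeta_\beta w)}\ge\delta'\ge\epsilon\sqrt m\,\|\xi^\beta\|_2 .
\]
Let $\Dec$ list decode $\xi^\beta$ for each $\beta\ne0$ and divide the results by $\zeta_\beta$. Then $w\in\Dec(X)$. By Lemma~\ref{lem:decodable}, we may replace $\Lambda$ with an obfuscation of the circuit that always outputs $\bot$.

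\textbf{Step 4: Remove the PRF.} The lock no longer depends on the key of $F$. Each other component of the view is a function of $F(z)$ for its own point $z$. Replacing $F$ with a random function makes the components independent, and makes the two states uniform up to error $O(2^{-n})$. This is the ideal view. \qed

\subsection{Proof of Lemma~\ref{lem:bit}}\label{sec:bit}

The parameters in this subsection are local to it. Let $d$ be the degree given by Fact~\ref{fact:sandwich} for error $\kappa/4$. Set
\[
W_0=2(2n)^{d/2},\qquad W=2(W_0+1),\qquad c_1=\frac{\kappa}{2de^d},\qquad\epsilon=\frac{c_1}{2W}.
\]
Let $\Enc:\zo^n\to\bits^m$ be the code of Fact~\ref{fact:code} for this $\epsilon$, with $n\le m\le\poly(n)$. Let $K=\poly(n)$ be the number of sets $I\subseteq[m]$ with $1\le|I|\le d$. For $v\in\bits^m$, let $\chi(v)\in\bits^K$ be the vector of the corresponding monomials $\chi_I(v)=\prod_{j\in I}v_j$. Put $N_0=K^2$.

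\textbf{A map whose moments are small on every large set.} We claim that some $v:\zo^n\to\bits^m$ of polynomial circuit size satisfies
\begin{equation}\label{eq:moments}
\Big\|\E_{z\in B}\chi(v(z))\Big\|_2\le W\qquad\text{for every $B$ with }|B|\ge N_0 .
\end{equation}
Draw $v$ from a $K$-wise independent family, such as the polynomials of degree less than $K$ over $\mathbb F_{2^m}$. For a unit vector $g\in\mathbb R^K$, the function $\ip{g}{\chi(\cdot)}$ is a polynomial of degree at most $d$ and $L_2$ norm $1$. By Fact~\ref{fact:hyper} with $q=2n$ and Markov's inequality, $|\ip g{\chi(v(z))}|>W_0$ has probability at most $2^{-2n}$ for each $z$.

Fix a $\frac12$-net of the unit sphere, of size at most $5^K$. The probability that some $g$ in the net exceeds $W_0$ on $K$ distinct points is at most $5^K2^{nK}2^{-2nK}<1$. Fix a $v$ for which this does not happen. Since $|\ip g{\chi(\cdot)}|\le\sqrt K$ always, every $g$ in the net has
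\[
\E_{z\in B}\ip g{\chi(v(z))}\le W_0+K\sqrt K/N_0\le W_0+1 .
\]
The norm of a vector is at most twice its largest inner product with the net, so \eqref{eq:moments} follows.

\textbf{The bit and its decoder.} Let $\bit(w,z)=1$ if $\ip{v(z)}{\Enc(w)}\ge0$, and $\bit(w,z)=0$ otherwise.

Given $B$, the decoder computes the moments $M_I=\E_{z\in B}\chi_I(v(z))$. For each $I'\subseteq[m]$ with $|I'|<d$, it forms the vector $\xi^{I'}\in\mathbb Q^m$ whose $j$-th entry is $M_{I'\cup\{j\}}$ if $j\notin I'$ and $0$ if $j\in I'$. It list decodes each nonzero $\xi^{I'}$.

\textbf{Correctness.} Suppose $\bit(w,\cdot)$ takes one value on more than a $\frac12+\kappa$ fraction of $B$, and write $E=\Enc(w)$. Each of the halfspaces $\sum_jx_j\ge0$ and $\sum_jx_j<0$ has measure at most $\frac12+m^{-1/2}\le\frac12+\frac\kappa4$ in $\bits^m$. By Fact~\ref{fact:sandwich}, the indicator of the relevant one lies below a polynomial $p$ of degree at most $d$ with $\E[p]\le\frac12+\frac\kappa2$.

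By averaging over permutations of the coordinates, we may assume that $p$ is symmetric. Since $p\ge0$, Fact~\ref{fact:hyper} gives $\|p\|_2\le e^d$. So the coefficients of $p$ at level $i$ are all equal, and have magnitude at most $e^d\binom mi^{-1/2}$.

Evaluating $p$ at the coordinatewise product of $v(z)$ and $E$, and averaging over $z\in B$, gives $\sum_{I\ne\emptyset}\widehat p(I)\chi_I(E)M_I>\kappa/2$. Hence some level $1\le i\le d$ has
\[
\Big|\sum_{|I|=i}\chi_I(E)M_I\Big|\ge c_1\sqrt{\tbinom mi}.
\]
Each $I$ of size $i$ arises in exactly $i$ ways as $I'\cup\{j\}$. Therefore
\[
\sum_{|I'|=i-1}\big|\ip{\xi^{I'}}{E}\big|\ge i\,c_1\sqrt{\tbinom mi},
\]
and, by \eqref{eq:moments}, $\sum_{|I'|=i-1}\|\xi^{I'}\|_2^2\le iW^2$. Using Cauchy--Schwarz and $\binom m{i-1}\le\frac{2i}m\binom mi$,
\[
\sum_{|I'|=i-1}\|\xi^{I'}\|_2\le W\sqrt{i\tbinom m{i-1}}\le iW\sqrt{\tfrac2m\tbinom mi}.
\]
Comparing the last two displays, some nonzero $\xi^{I'}$ satisfies $|\ip{\xi^{I'}}E|\ge\frac{c_1}{\sqrt2W}\sqrt m\,\|\xi^{I'}\|_2\ge\epsilon\sqrt m\,\|\xi^{I'}\|_2$. So $w$ is listed. \qed

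\subsection{Proofs of Lemmas~\ref{lem:resample} and~\ref{lem:decodable}}\label{sec:io}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Order $Z$, and consider the circuit that uses $R_1$ on inputs below $z$ and $R_0$ on the rest. We advance the boundary past $z$ as follows. Puncture the key at $z$ and hardwire the output there, which preserves the function. Replace $F_k(z)$ in the hardwired output with fresh randomness, by punctured security. Switch that output from a sample of $R_0$ to a sample of $R_1$, at statistical cost $O(2^{-n})$. Then undo the first two moves. There are only polynomially many hybrids in total.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decodable}]
Let $\mathbf 1_w$ be the indicator of $\{w\}$, and let $\mathbf 0$ be the zero function. We first show that, with a fixed polynomial amount of padding, $\iO(\mathbf 1_w)\approx\iO(\mathbf 0)$ for uniform $w$. This is known (it follows from \cite{BCP14,BPW16}), and we include a short proof.

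Suppose a distinguisher accepts these two distributions with probabilities $p_1$ and $p_0$ that differ by $1/\poly(n)$ for infinitely many $n$. We break a pseudorandom generator $G:\zo^n\to\zo^{2n}$. Given a challenge $g$, apply the isolation procedure of Valiant and Vazirani \cite{VV86} to the predicate $G(x)=g$. This yields a circuit $V$ that accepts nothing if $g$ is outside the image of $G$, and otherwise accepts exactly one input with probability $\Omega(1/n)$.

By sampling, estimate the distinguisher's acceptance probability on $\iO(x\mapsto V(x\oplus r))$ for uniform $r$. It is $p_0\pm\negl$ if $V$ accepts nothing, and $p_1\pm\negl$ if $V$ accepts exactly one input. So the estimate is closer to $p_1$ with negligible probability when $g$ is uniform, and with probability $\Omega(1/n)$ when $g$ is an output of $G$. This is a contradiction.

Now, for a circuit $V$, let $\Gamma_V(X)$ output $\Gamma(w',X)$ for the first $w'\in\Dec(X)$ with $V(w')=1$, and output $\Gamma'(X)$ if there is no such $w'$. If $V=\iO(\mathbf 1_w)$, then $\Gamma_V$ computes $\Gamma(w,\cdot)$, by the hypothesis of the lemma. If $V=\iO(\mathbf 0)$, it computes $\Gamma'$. Hence, jointly with $\mathrm{aux}$,
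\[
\iO_S(\Gamma(w,\cdot))\approx\iO_S(\Gamma_{\iO(\mathbf 1_w)})\approx\iO_S(\Gamma_{\iO(\mathbf 0)})\approx\iO_S(\Gamma').\qedhere
\]
\end{proof}

\appendix
\section{An oracle separation for error $\opt+\eps$}\label{app:oracle}

A lock supplied as an oracle needs no key side and can accept batches of any size. This removes both sources of the approximation ratio in Theorem~\ref{thm:sep}.

\begin{proposition}
Let $\eta$ be as in Theorem~\ref{thm:sep}. Relative to some oracle, there is a class over $\zo^n$ that is learnable with label noise to error $\opt+\eps$, in time $\poly(n,1/\eps)$ and with probability $1-o(1)$. Yet under some $\eta$-skewed distribution, every uniform polynomial-time algorithm achieves error at most $0.49$ with probability at most $0.01$, for all large $n$.
\end{proposition}

\begin{proof}
Let $\theta=\eta/4$. For each $n$, independently choose uniform functions $t,f:\zo^n\to\bits$ and a uniform key $k\in\zo^n$. On the query $(k,z)$, the oracle returns $f(z)$. On a batch of any size $N\ge1$ with distinct points and
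\[
\sum_{i=1}^N\big(\theta y_if(z_i)-t(z_i)\big)\ge n\sqrt N,
\]
it returns $k$. All other queries return $\bot$. The class is $\{f\}$. Let $\bar t$ be the mean of $t$. Then $|\bar t|\le2^{-n/3}$ except with negligible probability, and so almost surely for all large $n$.

\textbf{Learning.} If $\eps\le2^{-n/5}$, there is time to minimize empirical error over all Boolean functions. Otherwise, submit $N=\lceil(4n/(\theta\eps))^2\rceil$ examples. Their points are distinct with probability $1-o(1)$, since $N^2=o(2^n)$. If $\opt<\frac12-\frac\eps2$, each summand has mean at least $\theta\eps-2^{-n/3}\ge2n/\sqrt N$, so by Hoeffding's inequality the oracle returns $k$ with probability $1-o(1)$. If $\opt\ge\frac12-\frac\eps2$, some constant function has error at most $\opt+\eps/2$. Use fresh examples to select, to within $\eps/2$, among the two constants and (if $k$ was returned) $f$.

\textbf{Hardness.} Let $\cD(z)\propto1+\theta t(z)$, and consider $M=\poly(n)$ examples. Up to negligible total variation distance, the sample and $(t,f)$ can be generated in the reverse order. First draw distinct uniform points with uniform labels. Set $f$ equal to the labels on these points, and draw $t$ there independently with mean $\theta$. Then draw all remaining values uniformly. Indeed, on distinct points the two laws differ by a factor of $(1\pm\negl)(1+\theta\bar t)^M$, which is $1\pm\negl$ when $|\bar t|\le2^{-n/3}$.

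In this experiment, run the learner and evaluate its hypothesis $h$ on two uniform points, answering every query for length $n$ with $\bot$. Given the sample, the summands for any submitted batch of distinct points are independent, lie in $[-2,2]$, and have mean at most $0$. So each answer is wrong with probability at most $e^{-n^2/8}+2^{-n}$. Except with negligible probability, the two test points are distinct and outside the sample, so their labels are uniform and independent of the run.

Hence $\rho=\E_z[h(z)f(z)]$ satisfies $\E[\rho^2]\le\negl$, where the expectation includes the choice of oracle. By Markov's inequality, the learner's success probability exceeds $0.01$ for only a negligible fraction of oracles. The Borel--Cantelli lemma and a union over the countably many uniform algorithms finish the proof.
\end{proof}

\end{document}
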